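# Heterogeneous Sales and Multi-unit Demands: Exact Thresholds and a Maximal Domain for Core Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the assignment game of Jaume, Massó, and Neme, sellers own indivisible units of several goods and buyers value them linearly up to a capacity. We ask how often such a market must be replicated before its core inherits the structure of its competitive equilibria. Suppose that no buyer demands more than $D\ge5$ units. Whatever the numbers of agents and goods, the stocks, and the valuations, the buyers' core utilities are competitive after $D^2$ replicas, and the whole core is competitive after $\operatorname{lcm}(1,\dots,D)$ replicas. We show (i) that neither number can be lowered; (ii) that, one replica short of the second, the core may lack a sellers-optimal element although the equilibrium price vector is unique; and (iii) what the exact numbers are for every $D$ and every bound on the number of goods per seller. We then allow general valuations on bundles of at most $D$ units, in markets that have an equilibrium. A bound independent of market size survives if buyers never strictly prefer to mix goods. For every other valuation it fails, even approximately.

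*Journal of Economic Literature* Classification Numbers: C71; C78; D51.

*Keywords:* Assignment Game; Indivisible Goods; Core; Competitive Equilibrium; Maximal Domain.

## 1 Introduction

We study the core of the markets introduced by Jaume, Massó, and Neme (2009), henceforth JMN. These markets extend the assignment game of Shapley and Shubik (1972) in two ways. A seller may own units of different goods (heterogeneous sales), and a buyer may purchase several units, at constant marginal valuations, up to a capacity (multi-unit demands).

In the one-to-one game, the core, the equilibrium utilities, and the solutions of the dual linear program coincide. JMN extend the link between the last two. They also show that the buyers' equilibrium utilities form a lattice and that each side has a best equilibrium. They leave the core for future research. Massó and Neme (2014) prove that the core shrinks to the set of equilibrium utilities as the market is replicated, but that no number of replicas works for all markets.

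This raises three questions. Which features of a market determine the number of replicas it needs? How large can this number be? And how far beyond the valuations of JMN does the answer extend?

Let $D$ bound the demand of each buyer and let $h$ bound the number of different goods owned by each seller. We show that these two numbers suffice: the numbers of agents and goods, the sellers' stocks, and the monetary values may be arbitrary. We also find the worst case exactly. Let $L(D,h)$ be the largest least common multiple of $h$ integers between $1$ and $D$. For $D=1$, two replicas are needed. For $D\ge2$, the number is $2D-1$ if $h=1$, and $\max\{D^2,L(D,h)\}$ if $h\ge2$. Here are some values.

| | $D=1$ | $D=2$ | $D=5$ | $D=10$ | $D=20$ |
|---|---|---|---|---|---|
| $h=1$ | 2 | 3 | 9 | 19 | 39 |
| $h=2$ | 2 | 4 | 25 | 100 | 400 |
| $h=3$ | 2 | 4 | 60 | 630 | 6,460 |
| $h$ unrestricted | 2 | 4 | 60 | 2,520 | 232,792,560 |

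Either extension of the one-to-one game alone costs at most $2D$ replicas. Together they cost $e^{(1+o(1))D}$, even if every agent trades fewer than $2D$ units.

The exponential delay is due entirely to the sellers. The buyers' core utilities are competitive, and hence form a lattice, after $\max\{2,D^2\}$ replicas. From then until $\operatorname{lcm}(1,\dots,D)$, there are markets with a unique equilibrium price vector whose core has no best element for the sellers. Thus the asymmetry between the two sides that JMN found at equilibrium becomes, in the core, an exponential gap.

Our last two results identify the assumption responsible for a bound that ignores the size of the market. A buyer in JMN always has an optimal bundle made of a single good. We prove that a bound of order $e^{(1+o(1))D}$ holds for all valuations with this property, provided that an equilibrium exists. Conversely, fix any valuation without it. For every number of replicas we construct a market, with buyers of that kind and sellers of bounded size, in which some core element is at a constant distance *per agent* from all equilibrium utilities.

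Section 2 gives the model and reviews earlier work. Section 3 proves the upper bounds. Section 4 gives the matching examples and their consequences for the structure of the core. Section 5 treats general valuations, and Section 6 concludes. Three longer proofs are in Appendix 1, and the facts we need on expander graphs are in Appendix 2.

## 2 Preliminaries and Related Results

A *market* $M$ has finite sets $B$ of buyers, $G$ of goods, and $S$ of sellers. Put $N=B\cup S$. Buyer $i$ values each unit of good $j$ at $v_{ij}\ge0$ and can buy at most $d_i$ units in total, where $d_i$ is a positive integer. Seller $k$ owns $q_{jk}\in\mathbb Z_+$ units of good $j$, each with reservation price $r_{jk}\ge0$. We denote by $\mathcal M(D,h)$ the class of markets in which $d_i\le D$ for all $i$ and each seller owns units of at most $h$ goods. We write $e_\ell$ for a unit vector and $\mathbf 1$ for the vector of ones.

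A vector $z\in\mathbb Z_+^N$ describes a *coalition* with $z_\ell$ copies of each agent $\ell$. An assignment $A\in\mathbb Z_+^{B\times G\times S}$ is *feasible for $z$* if
$$\sum_{jk}A_{ijk}\le z_id_i\ \text{ for all } i,\qquad \sum_iA_{ijk}\le z_kq_{jk}\ \text{ for all } j,k.$$
Such totals can always be divided among the individual copies. The gain of $A$ is $T(A)=\sum_{ijk}(v_{ij}-r_{jk})A_{ijk}$. The *worth* $\nu(z)$ is the largest gain of an assignment feasible for $z$, and an assignment attaining it is *optimal* for $z$. When no coalition is mentioned we mean $z=\mathbf 1$.

At prices $p\in\mathbb R_+^G$, the highest utilities that the agents can obtain as price-takers are
$$u_i(p)=d_i\max\{0,\max_j(v_{ij}-p_j)\},\qquad w_k(p)=\sum_jq_{jk}\max\{0,p_j-r_{jk}\}.$$
Let $x(p)=(u(p),w(p))$. We call $p$ an *equilibrium price vector* if some feasible assignment gives all agents these utilities; that assignment is then *compatible* with $p$. The set $P^*$ of equilibrium price vectors is non-empty (JMN, Theorem 1). Let $U=\{x(p):p\in P^*\}$.

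The *replica* $\rho M$ has the same goods as $M$ and $\rho$ copies of every agent. Its *core* consists of the divisions of $\nu(\rho\mathbf 1)$ that give every coalition at least its worth. Define
$$C_\rho=\{x\in\mathbb R^N:\ x\cdot\mathbf 1=\nu(\mathbf 1),\ \ x\cdot z\ge\nu(z)\text{ for all }z\in\{0,\dots,\rho\}^N\}.$$
The next lemma is standard. Its second part is the equal treatment argument of Debreu and Scarf (1963).

**Lemma 1** *Let $p\in\mathbb R_+^G$.*

(L1.1) *For every coalition $z$, $x(p)\cdot z\ge\nu(z)$. Equality holds if and only if the optimal assignments for $z$ give each member his highest utility at $p$. In particular, $p\in P^*$ if and only if $x(p)\cdot\mathbf 1=\nu(\mathbf 1)$, and then $p$ is compatible with every optimal assignment.*

(L1.2) *The core of $\rho M$ treats the copies of each agent equally and can be identified with $C_\rho$. Moreover, $U\subseteq C_{\rho+1}\subseteq C_\rho$.*

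(L1.3) *If $x\in C_\rho$ and $x\ge x(p)$, then $x\in U$.*

**Proof** Payments cancel, so the gain of an assignment is the sum of the utilities it yields at $p$. This gives (L1.1).

Since $P^*\neq\emptyset$, (L1.1) implies $\nu(\rho\mathbf 1)=\rho\nu(\mathbf 1)$. A coalition with one copy of each agent belongs to a partition of $\rho M$ into $\rho$ such coalitions, so it receives exactly $\nu(\mathbf 1)$ in the core. Comparing two such coalitions that differ in one member gives equal treatment. The inclusions follow from (L1.1) and the definition.

In (L1.3) we have $\nu(\mathbf 1)=x\cdot\mathbf 1\ge x(p)\cdot\mathbf 1\ge\nu(\mathbf 1)$, so $x=x(p)$ and $p\in P^*$. ■

**Definition 1** The *threshold* $\rho(M)$ is the least $\rho$ such that $C_\rho=U$. The *buyers' threshold* $\rho_B(M)$ is the least $\rho$ such that $C_\rho$ and $U$ have the same projection on $\mathbb R^B$.

By (L1.2), both equalities persist for larger $\rho$. Put
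$$L(D,h)=\max\{\operatorname{lcm}(a_1,\dots,a_h):1\le a_1,\dots,a_h\le D\},\qquad L(D)=\operatorname{lcm}(1,\dots,D).$$
Then $L(D,h)=L(D)$ for $h\ge D$, and $L(D)=e^{(1+o(1))D}$ by the prime number theorem.

The closest earlier work is Massó and Neme (2014). They prove that $C_\rho$ converges to $U$ and that $\rho(M)$ is unbounded over all markets. They also prove that two replicas suffice for set-wise stability, a notion more demanding than the core.

Finite convergence for a given market belongs to the theory of linear programming games. Owen (1975) proves it in the non-degenerate case, Samet and Zemel (1984) give a necessary and sufficient condition, and Rosenmüller (1982) studies equivalence when there are sufficiently many players. These results take the underlying linear program as given. Our bounds hold simultaneously for programs of every size. We know of no earlier bound for the markets of JMN that depends on $D$ alone.

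Among the special cases, Kaneko (1976) gives a sufficient condition for equivalence under unit demands, and we claim no novelty for $D=1$. The case $h=1$ corresponds to the transportation games of Sánchez-Soriano, López, and García-Jurado (2001). In many-to-one markets with homogeneous sales the core has a best element for each side; see Atay, Núñez, and Solymosi (2024). For divisible goods and strongly concave utilities, Barman and Echenique (2019) show that coalitions of polynomial size enforce approximate equilibrium.

## 3 Upper Bounds

Throughout this section $A$ is an optimal assignment and $x=(u,w)\in C_\rho$. Single agents have worth zero, so $x\ge0$. Define
$$\gamma_i=\frac{u_i}{d_i},\qquad p_j=\max\{0,\max_i(v_{ij}-\gamma_i)\}.\tag{1}$$
Thus $p_j$ is the highest bid for good $j$ that leaves the bidder his core utility per unit, or zero if all such bids are negative. By construction, $u\ge u(p)$.

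### 3.1 Buyers' Utilities

**Proposition 1** *Assume that $d_i\le D$ for all $i$ and $\rho\ge\max\{2,D^2\}$. Then $p\in P^*$ and $u=u(p)$. Moreover, $p_j=v_{ij}-\gamma_i$ whenever $A_{ijk}>0$.*

**Proof** If $z\le\rho\mathbf 1$ and $A'$ is feasible for $z$, then $x\cdot z\ge T(A')$. Since $x\cdot\mathbf 1=T(A)$, for every integer $s$ we have
$$x\cdot(z-s\mathbf 1)\ge T(A')-sT(A).\tag{2}$$
Let $E_{ijk}$ be the assignment in which only one unit is traded, of good $j$ from $k$ to $i$. We apply (2) four times.

(a) Suppose $\sum_{jk}A_{ijk}<d_i$. Take $s=d_i$, $z=s\mathbf 1-e_i$, and $A'=sA$. This is feasible because the copies of $i$ receive at most $d_i(d_i-1)$ units. Hence $\gamma_i=0$.

(b) Suppose $k$ has an unsold unit of $j$, and let $i$ be any buyer. Take $s=d_i$, $z=s\mathbf 1+e_i$, and $A'=s(A+E_{ijk})$. Hence $v_{ij}-\gamma_i\le r_{jk}$.

(c) Suppose $A_{ijk}>0$. Take $s=d_i$, $z=s\mathbf 1-e_i$, and $A'=s(A-E_{ijk})$. Hence $v_{ij}-\gamma_i\ge r_{jk}$.

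(d) Suppose $A_{ijk}>0$ and $i'\ne i$. Take $s=\operatorname{lcm}(d_i,d_{i'})$,
$$z=s\mathbf 1-\frac{s}{d_i}e_i+\frac{s}{d_{i'}}e_{i'},\qquad A'=s(A-E_{ijk}+E_{i'jk}).$$
Hence $v_{ij}-\gamma_i\ge v_{i'j}-\gamma_{i'}$.

We check that these coalitions exist in $\rho M$. In (a)–(c), and in (d) when $d_i=d_{i'}$, their entries are at most $D+1\le\max\{2,D^2\}$. In (d) with $d_i\neq d_{i'}$, they are at most $d_i(d_{i'}+1)\le D^2$.

By (c) and (d), $A_{ijk}>0$ implies $p_j=v_{ij}-\gamma_i\ge r_{jk}$. By (b), $p_j\le r_{jk}$ if $k$ keeps a unit of $j$. So every seller optimizes at $p$ under $A$. Buyer $i$ gains $\gamma_i$ on each unit he buys, and by (a) he buys $d_i$ units if $\gamma_i>0$. He therefore obtains $u_i$. As $u_i\ge u_i(p)$, he optimizes as well and $u_i=u_i(p)$. ■

### 3.2 Sellers' Utilities

Suppose that seller $k$ delivers $y_{ij}$ units of good $j$ to buyer $i$ and leaves him $\gamma_i$ per unit. She then earns
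$$\Pi_k(y)=\sum_{ij}(v_{ij}-\gamma_i-r_{jk})\,y_{ij}.$$
Let $W_k$ be the maximum of $\Pi_k$ on the polytope
$$X_k=\Big\{y\in\mathbb R_+^{B\times G}:\ \sum_iy_{ij}\le q_{jk}\text{ for all }j,\ \ \sum_jy_{ij}\le d_i\text{ for all }i\Big\}.$$
This is a transportation polytope, so its vertices are integral (Schrijver, 1986). Call buyer $i$ *partial* at $y$ if $0<\sum_jy_{ij}<d_i$. A seller may have very many customers, but the next lemma shows that only $h$ of their demands matter.

**Lemma 2** *Let $M\in\mathcal M(D,h)$ and $k\in S$.*

(L2.1) *Let $y\in\mathbb Z_+^{B\times G}$ satisfy $\sum_iy_{ij}\le q_{jk}$ for all $j$, and let $s\in\{1,\dots,\rho\}$. If every $z_i=s\sum_jy_{ij}/d_i$ is an integer not exceeding $\rho$, then $w_k\ge\Pi_k(y)$.*

(L2.2) *At a vertex of $X_k$ at most $h$ buyers are partial.*

(L2.3) *If $\rho\ge L(D,h)$, then $w_k\ge W_k$.*

**Proof** For (L2.1), the coalition with $s$ copies of $k$ and $z_i$ copies of each $i$ can carry out $sy$. Hence
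$$sw_k+\sum_iz_iu_i\ge s\sum_{ij}(v_{ij}-r_{jk})y_{ij}.$$
Since $z_iu_i=s\gamma_i\sum_jy_{ij}$, the claim follows.

For (L2.2), suppose that two partial buyers receive positive amounts of the same good. A small amount can be moved between them in either direction, so $y$ is not a vertex. Hence, at a vertex, each of the seller's goods goes to at most one partial buyer.

For (L2.3), apply (L2.1) to an optimal vertex, with $s$ the least common multiple of the demands of its partial buyers ($s=1$ if there are none). Then each $z_i$ is an integer and $z_i\le s\le L(D,h)$. ■

**Proposition 2** *If $M\in\mathcal M(D,h)$, then $\rho(M)\le\max\{2,D^2,L(D,h)\}$.*

**Proof** Let $\rho$ be this maximum. The trades of $k$ under $A$ form a point of $X_k$. By (L2.3) and Proposition 1,
$$w_k\ge\sum_{ij}(v_{ij}-\gamma_i-r_{jk})A_{ijk}=\sum_{ij}(p_j-r_{jk})A_{ijk}=w_k(p).$$
Thus $x\ge x(p)$, and (L1.3) applies. ■

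With homogeneous sales the quadratic term disappears.

**Proposition 3** *If $M\in\mathcal M(D,1)$, then $\rho(M)\le\max\{2,2D-1\}$.*

**Proof** See Appendix 1.

## 4 Lower Bounds and the Structure of the Core

### 4.1 Three Examples

Given $x\in U$, call a coalition $z$ *tight* if $x\cdot z=\nu(z)$.

**Lemma 3** *Let $x\in U$ and $\ell,\ell'\in N$. Suppose that $z_\ell\le z_{\ell'}$ for every tight $z\le\rho\mathbf 1$. Then $x+\varepsilon(e_{\ell'}-e_\ell)\in C_\rho$ for all small $\varepsilon>0$. If some tight coalition $z^*$ has $z^*_\ell>z^*_{\ell'}$, this vector is not in $U$.*

**Proof** The transfer harms no tight coalition of $\rho M$, and the finitely many other coalitions of $\rho M$ have positive slack. It gives $z^*$ less than its worth, which no element of $U$ does, by (L1.1). ■

In the three examples, all reservation prices are zero. A buyer values the goods he *wants* at $2$ and all others at $0$. In each market it is possible to sell all units while filling every buyer's capacity with goods he wants. Hence $p=(1,\dots,1)$ is an equilibrium price vector, and we take $x=x(p)$. By (L1.1), a coalition is tight exactly when it too has such an assignment.

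**Example 1** Let $a=\max\{1,D-1\}$ and $b=D$, which are coprime. A single seller owns $a+b$ units of one good. Buyers $1$ and $2$ want it and have demands $a$ and $b$.

A coalition with $s$ sellers is tight if and only if $az_1+bz_2=(a+b)s$. Equivalently, for some integer $c$,
$$z_1=s+bc,\qquad z_2=s-ac.\tag{3}$$
So $z_1>z_2$ requires $z_1\ge a+b$. The coalition $(s,z_1,z_2)=(a,a+b,0)$ is tight. By Lemma 3, $C_\rho\neq U$ for $\rho<a+b$. With one seller, the buyers' utilities determine hers. Hence $\rho_B(M)\ge a+b=\max\{2,2D-1\}$. ◊

**Example 2** Let $D\ge2$, $a=D-1$, and $b=D$. A single seller owns $a+1$ units of a first good and $b-1$ units of a second. Buyer $1$ has demand $a$ and wants only the first good. Buyer $2$ has demand $b$ and wants both.

Tight coalitions again satisfy (3). In addition, the copies of buyer $2$ must absorb the second good. This gives $bz_2\ge(b-1)s$, that is, $s\ge abc$. So $z_1>z_2$ now requires $z_1\ge ab+b=D^2$. The coalition $(s,z_1,z_2)=(ab,\,ab+b,\,ab-a)$ is tight: the copies of buyer $1$ take the first good and those of buyer $2$ take the second. As before, $\rho_B(M)\ge D^2$. ◊

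**Example 3** Let $D,h\ge2$ and $L=L(D,h)$. Choose a set $I\subseteq\{2,\dots,D\}$ with at most $h$ elements and least common multiple $L$.

There are two *main sellers*, $k_1$ and $k_2$. For each $a\in I$ there is an *$a$-module*, consisting of two goods $j_1,j_2$, two buyers $i_1,i_2$ with demand $a$, and a local seller $k$. For $t=1,2$, buyer $i_t$ wants only $j_t$, main seller $k_t$ owns one unit of it, and the local seller owns $a-1$ units of it. This market belongs to $\mathcal M(D,h)$, and all demands and total stocks are below $2D$.

A tight coalition satisfies, in each module,
$$z_{k_t}+(a-1)z_k=az_{i_t}\qquad(t=1,2).\tag{4}$$
Subtracting, we see that every $a\in I$ divides $z_{k_1}-z_{k_2}$. Hence $L$ does, and $z_{k_1}=z_{k_2}$ for all tight coalitions of $\rho M$ when $\rho<L$. On the other hand, $L$ copies of $k_1$, together with $L/a$ copies of buyer $i_1$ from each $a$-module, form a tight coalition. By Lemma 3, $\rho(M)\ge L$. ◊

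Example 3 also bounds the size of blocking coalitions. Every slack $x\cdot z-\nu(z)$ is an integer, and it is positive when $0<z_{k_1}-z_{k_2}<L$. So the non-competitive vector $x+(e_{k_2}-e_{k_1})/L$ is blocked by no coalition with fewer than $L$ members, however often the market is replicated.

### 4.2 The Exact Thresholds

**Theorem 1** *For all positive integers $D$ and $h$,*
$$\max_{M\in\mathcal M(D,h)}\rho_B(M)=\begin{cases}\max\{2,\,2D-1\}&\text{if }h=1,\\ \max\{2,\,D^2\}&\text{if }h\ge2,\end{cases}$$
*and*
$$\max_{M\in\mathcal M(D,h)}\rho(M)=\begin{cases}\max\{2,\,2D-1\}&\text{if }h=1,\\ \max\{2,\,D^2,\,L(D,h)\}&\text{if }h\ge2.\end{cases}$$

**Proof** We have $\rho_B(M)\le\rho(M)$. The upper bounds are Propositions 1–3, and the lower bounds are Examples 1–3. ■

For $D\ge5$ and $h\ge3$, we have $L(D,h)\ge D(D-1)(D-2)/2>D^2$. This gives the first corollary.

**Corollary 1** *Let $D\ge5$. Over all markets with demands at most $D$, the largest buyers' threshold is $D^2$ and the largest threshold is $\operatorname{lcm}(1,\dots,D)$.*

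### 4.3 Lattice Structure and Side-optimal Elements

JMN establish three properties of $U$. The buyers' utilities form a complete lattice (their Proposition 7 and Theorem 4). If all buyers weakly gain in moving from one element to another, all sellers weakly lose (their Proposition 8). Each side has a best and a worst element (their Proposition 9). Theorem 1 carries these properties to the core.

**Corollary 2** *Assume that all demands are at most $D$. The first property holds for $C_\rho$ if $\rho\ge\max\{2,D^2\}$, and all three hold if $\rho\ge\max\{2,D^2,L(D)\}$.*

One might hope that the last two properties appear earlier, at least when equilibrium prices are unique. If sellers may own arbitrarily many goods, they do not.

**Theorem 2** *Let $D\ge5$ and $D^2\le\rho<L(D)$. There is a market with demands at most $D$ and a unique equilibrium price vector such that:*

(2.1) *$C_\rho$ has more than one element, and all its elements give the same utilities to the buyers.*

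(2.2) *No element of $C_\rho$ is best for all sellers, and none is worst for all sellers.*

**Proof** Modify Example 3 by attaching to the two main sellers $2\rho+1$ separate $a$-modules for each $a\in\{2,\dots,D\}$. Add an *outside seller* with one unit of a new good $j_0$ at reservation price $1$. All module buyers value $j_0$ at $2$. Add also an *outside buyer* with demand $1$ who values every good at $1$.

Let $A$ be the assignment in which each module buyer takes all units of his own good and the outside agents do not trade. It is compatible with $p=(1,\dots,1)$. Hence it is optimal, and compatible with every $p'\in P^*$. The outside buyer buys nothing, so $p'_j\ge1$ for all $j$. The outside seller sells nothing, so $p'_{j_0}\le1$. The module buyers do not switch to $j_0$, so $p'_j\le p'_{j_0}$ for all $j$. Thus $P^*=\{p\}$.

Let $z\le\rho\mathbf 1$ be tight for $x(p)$, and take an optimal assignment for $z$. By (L1.1), the main and local sellers sell everything, and each module buyer is filled with his own good or $j_0$. The outside buyers buy at most $\rho$ units and the outside sellers sell at most $\rho$ units. These trades involve at most $2\rho$ modules. So, for every $a$, some $a$-module satisfies (4). Therefore $L(D)$ divides $z_{k_1}-z_{k_2}$, which forces $z_{k_1}=z_{k_2}$. By Lemma 3, $C_\rho$ has more than one element.

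By Proposition 1, the buyers receive $u(p)$ throughout $C_\rho$. This proves (2.1). The sellers' total is then constant on $C_\rho$, so a best or a worst element for them would be the only element. This proves (2.2). ■

## 5 A Maximal Domain of Valuations

We now keep the sellers of JMN and generalize the buyers. A *valuation* $(Y,f)$ consists of a finite set $Y\subseteq\mathbb Z_+^G$ of admissible bundles, with $0\in Y$, and a function $f:Y\to\mathbb R$ with $f(0)=0$. It has *size at most $D$* if no bundle in $Y$ has more than $D$ units. A *relabeling* of it is obtained by renaming, injectively, the goods that appear in $Y$.

In a *generalized market* each buyer $i$ has a valuation $(Y_i,f_i)$, and goods in zero supply are allowed. The gain of an assignment is the sum of the buyers' values minus the reservation prices of the units delivered. Buyer $i$'s highest utility is $u_i(p)=\max_{y\in Y_i}(f_i(y)-p\cdot y)$. The other definitions are unchanged. Lemma 1 and its proof apply to every generalized market that has an equilibrium.

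**Definition 2** A bundle is *pure* if it contains units of at most one good. A valuation is *specialized* if, for every $p\in\mathbb R_+^G$, some pure bundle maximizes $f(y)-p\cdot y$.

The valuations of JMN are specialized. They remain so after subtracting any storage cost that depends only on the total number of units. A buyer who wants one unit of each of two goods, with positive additive values, is not specialized, although he fits the model of Milgrom (2009).

**Theorem 3** *Let $M$ be a generalized market that has an equilibrium and whose valuations are specialized and of size at most $D$. Then $\rho(M)\le D^2L(D)+D$.*

**Proof** See Appendix 1.

Together with Example 3, this shows that the largest threshold on the specialized domain is also $e^{(1+o(1))D}$. The next theorem shows that no valuation can be added to the domain. Its form follows the maximal domain theorem of Gul and Stacchetti (1999) for the existence of equilibrium.

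**Theorem 4** *Let $(Y,f)$ be a valuation of size at most $D$ that is not specialized. There is $\delta>0$ with the following property. For every $\rho$ there is a generalized market that has an equilibrium, in which every buyer has a relabeling of $(Y,f)$ and every seller owns at most $4D$ units, and in which some $x\in C_\rho$ satisfies*
$$\frac1{|N|}\sum_{\ell\in N}|x_\ell-x'_\ell|\ge\delta\qquad\text{for all }x'\in U.$$

**Proof** See Appendix 1.

The idea is that a buyer who purchases from two sellers ties them together, because a coalition wastes units unless it contains equally many copies of both. If such ties follow the edges of an expander graph, many small sellers act like one large seller. This group can then earn more than at any equilibrium, since its only rival is too small to replace it.

## 6 Concluding Remarks

First, the exponential bound concerns exact equivalence. The transfers among sellers that survive $\rho\ge\max\{2,D^2\}$ replicas are of order at most $1/\rho$. Indeed, in the notation of Section 3, let $B_k$ be the set of customers of $k$ under $A$. Then
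$$|w_k-w_k(p)|\le\frac1\rho\sum_{i\in B_k}u_i.$$
For the lower bound on $w_k$, let $\rho$ copies of $k$ carry out their trades with $\lceil\rho\sum_jA_{ijk}/d_i\rceil$ copies of each $i\in B_k$. Rounding up costs at most $\sum_{i\in B_k}u_i$. For the upper bound, do the same with all the other sellers together and use $\sum_{k'}w_{k'}=\sum_{k'}w_{k'}(p)$. A buyer outside $B_k$ either needs no rounding or has $u_i=0$.

Second, the proofs of Propositions 1 and 2 use only the demands that actually occur. If all of them divide $D$, then $2D$ replicas suffice, and if all equal $D$, then $D+1$ suffice. Standard lot sizes therefore remove the exponential delay.

Finally, we have located the largest threshold on the specialized domain only between $L(D)$ and $D^2L(D)+D$. Its exact value remains open.

## Appendix 1: Omitted Proofs

### Proof of Proposition 3

Let $\rho=\max\{2,2D-1\}$ and use the notation of Section 3. Since $\rho\ge D=L(D,1)$, (L2.3) gives $w_k\ge W_k$ for all $k$. Evaluating each $\Pi_k$ at the trades of $k$ under $A$ gives
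$$\sum_kW_k\ge T(A)-\sum_i\gamma_i\sum_{jk}A_{ijk}\ge T(A)-\sum_iu_i=\sum_kw_k.$$
Hence $w_k=W_k$ for all $k$. By (L1.3), it suffices to show that $W_k\ge w_k(p)$.

This is clear if $k$ owns nothing. Otherwise let her own $q$ units of good $j$, and put
$$\sigma_i=v_{ij}-\gamma_i-r_{jk},\qquad \sigma=\max\{0,\max_i\sigma_i\}.$$
By (1) and $r_{jk}\ge0$, we have $w_k(p)=q\sigma$. Suppose that $W_k<q\sigma$. Then $\sigma>0$, so $\sigma=\sigma_{i^*}$ for some buyer $i^*$.

Take an optimal vertex $y$ of $X_k$. Call a unit *inferior* if it is unsold at $y$ or goes to a buyer with $\sigma_i<\sigma$. Since $W_k<q\sigma$, an inferior unit exists. By optimality, every buyer with $\sigma_i=\sigma$ therefore receives $d_i$ units. By (L2.2) at most one buyer is partial, and his units are inferior.

Select a block of inferior units as follows. If there is a partial buyer, take all his units. If there is none, take one unsold unit if possible. Otherwise take all the units of some customer with $\sigma_i<\sigma$. The block has $c$ units, with $1\le c\le D$.

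Let $y'$ be obtained by giving the block to $i^*$. Then $\Pi_k(y')>W_k$. At $y'$, buyer $i^*$ receives $d_{i^*}+c$ units and every other buyer $i$ receives $0$ or $d_i$. Apply (L2.1) with $s=d_{i^*}/\gcd(d_{i^*},c)$. We have $z_i\in\{0,s\}$ for $i\ne i^*$, and
$$z_{i^*}=\frac{d_{i^*}+c}{\gcd(d_{i^*},c)}.$$
This equals $2$ if $c=d_{i^*}$ and is at most $2D-1$ otherwise. Hence $w_k\ge\Pi_k(y')>W_k$, a contradiction. ■

### Proof of Theorem 3

Write $L=L(D)$. Let $\rho=D^2L+D$ and $x=(u,w)\in C_\rho$. Fix an optimal assignment $A$, and let $y^i$ be the bundle of buyer $i$ under $A$. Define $p_j$ as the maximum of $0$ and all the numbers
$$\frac{f_i(be_j)-u_i}{b}\qquad(i\in B,\ b\ge1,\ be_j\in Y_i).$$
Then $u_i\ge f_i(y)-p\cdot y$ for every pure $y\in Y_i$, including $y=0$. Since valuations are specialized, $u\ge u(p)$. By (L1.3), it remains to show that $w\ge w(p)$.

**Claim 1** *For each $i$ there are a probability vector $\lambda^i$ on the pure bundles of $Y_i$ and a positive integer $K_i\le DL$ such that $K_i\lambda^i$ is integral,*
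$$\sum_y\lambda^i_y\,y\le y^i,\qquad\text{and}\qquad\sum_y\lambda^i_yf_i(y)\ge f_i(y^i).$$

*Proof of Claim 1.* Maximize $\sum_y\lambda_yf_i(y)$ over probability vectors on pure bundles with $\sum_y\lambda_yy\le y^i$. By linear programming duality, the value is
$$\min_{p'\ge0}\Big[p'\cdot y^i+\max_{y\text{ pure}}\big(f_i(y)-p'\cdot y\big)\Big].$$
This is at least $f_i(y^i)$ because the valuation is specialized.

Let $\lambda$ be an optimal vertex, and let $J$ be the set of goods with $y^i_j>0$ whose constraint binds. At most $|J|+1$ coordinates of $\lambda$ are positive, and each $j\in J$ accounts for at least one of them.

If each $j\in J$ accounts for exactly one, that coordinate equals $y^i_j/a$ for some $a\le D$. The remaining positive coordinate, if any, is determined by $\sum_y\lambda_y=1$. So $L\lambda$ is integral.

Otherwise one good $j\in J$ accounts for two positive coordinates, $\lambda_{ae_j}$ and $\lambda_{a'e_j}$. All other coordinates are multiples of $1/L$ as before, and hence so is $\lambda_{ae_j}+\lambda_{a'e_j}$. Since $a\lambda_{ae_j}+a'\lambda_{a'e_j}=y^i_j$, the vector $|a-a'|L\lambda$ is integral. ◊

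Let $s$ be a multiple of $K_i$. In the assignment $sA$, the copies of $i$ can redistribute their units so that $s\lambda^i_y$ of them hold $y$. Some units may be left over. The gain is at least $s\nu(\mathbf 1)$ even if the reservation prices of those units are still charged, and returning them to their sellers can only raise it. We call this operation *separating $i$*.

**Claim 2** *Let $p_j>0$. Then, for all $i$ and $k$:*

(i) *if $a\ge1$ and $\lambda^i_{ae_j}>0$, then $f_i(ae_j)-u_i\ge ap_j$;*

(ii) $\sum_aa\lambda^i_{ae_j}=y^i_j$;

(iii) *if $p_j>r_{jk}$, then $k$ sells all her units of $j$ under $A$.*

*Proof of Claim 2.* Choose $i'$ and $b\in\{1,\dots,D\}$ with $bp_j=f_{i'}(be_j)-u_{i'}$. We use inequality (2). Every coalition below has at most $bK_i+D\le\rho$ copies of each agent.

For (i), take $s=bK_i$ and separate $i$. At least $b$ copies of $i$ hold $ae_j$. Replace $b$ of them by $a$ copies of $i'$, each holding $be_j$. Then
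$$au_{i'}-bu_i\ge af_{i'}(be_j)-bf_i(ae_j),$$
which rearranges to (i).

If (ii) fails, the same separation leaves over at least $b$ units of $j$. Giving $b$ of them to one additional copy of $i'$ yields $u_{i'}\ge f_{i'}(be_j)$. This contradicts $p_j>0$.

For (iii), suppose that $k$ keeps a unit of $j$. Take $s=b$ and add one copy of $i'$, who buys $b$ unsold units from the copies of $k$. Then $u_{i'}\ge f_{i'}(be_j)-br_{jk}$, that is, $p_j\le r_{jk}$. ◊

Fix a seller $k$ and consider the pairs $(i,j)$ with $p_j>r_{jk}$ and $A_{ijk}>0$. For each pair, let $a_{ij}$ be the largest $a\ge1$ with $\lambda^i_{ae_j}>0$; it exists by (ii). Also by (ii),
$$\frac{A_{ijk}}{a_{ij}}\le\frac{y^i_j}{a_{ij}}\le\sum_{a\ge1}\lambda^i_{ae_j}.$$
Form a coalition with $L$ copies of $k$ and, for each pair, $LA_{ijk}/a_{ij}$ copies of $i$, each buying $a_{ij}e_j$. Summing the last inequality over $j$ shows that it has at most $L$ copies of each buyer. Its core inequality, (i), and (iii) give, with sums over these pairs,
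$$w_k\ge\sum_{(i,j)}\frac{A_{ijk}}{a_{ij}}\big(f_i(a_{ij}e_j)-u_i-a_{ij}r_{jk}\big)\ge\sum_{(i,j)}A_{ijk}(p_j-r_{jk})=w_k(p).\qquad■$$

### Proof of Theorem 4

At some non-negative prices no pure bundle is optimal for $(Y,f)$, and this remains true nearby. Since $Y$ is finite, we can choose strictly positive prices $p^\circ$ at which the optimal bundle $y^\circ$ is unique and not pure. Choose $\varepsilon>0$, smaller than every $p^\circ_j$, such that $y^\circ$ stays optimal when each price moves by at most $\varepsilon$.

Call one of the goods in $y^\circ$ the *first good*, and let $a\ge1$ be its quantity. The other units of $y^\circ$, of which there is at least one, form the *remainder*. Let $\eta\in(0,\frac12]$ be the constant of Appendix 2, and put $\delta=\varepsilon\eta/4$.

*The market.* Given $\rho$, let $H_1$ and $H_2$ be disjoint copies of a graph from Appendix 2 with $\mu\ge4\rho$ vertices. There is a seller for each vertex of $H_1\cup H_2$, and one more seller $k_0$. There is an *edge buyer* for each edge of $H_1\cup H_2$ and a *vertex buyer* for each vertex of $H_2$. Thus $|N|=6\mu+1$.

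Every buyer has a relabeling of $(Y,f)$. The first good of all vertex buyers is one common good $j_0$. All other goods are *private*: each appears in the valuation of just one buyer. Stocks are as follows.

- For each edge buyer, one endpoint of the edge owns $a$ units of his first good, and the other owns his remainder.
- Each vertex of $H_2$ owns the remainder of its vertex buyer.
- Each vertex of $H_1$ owns $a$ units of $j_0$.
- Seller $k_0$ owns one unit of $j_0$.

No seller owns more than $4D$ units. Give each good the price under $p^\circ$ of the good it relabels, and call the resulting vector $p^\circ$ again. The reservation price of $k_0$ is $p^\circ_{j_0}$, and all others are zero.

Let $A$ be the assignment in which every buyer receives his version of $y^\circ$ and $k_0$ sells nothing. It is compatible with $p^\circ$, so $x^\circ=x(p^\circ)\in U$. Define $x$ from $x^\circ$ by giving $\varepsilon\eta$ more to each vertex seller of $H_1$ and $\varepsilon\eta$ less to each vertex seller of $H_2$.

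**Claim 1** $x\in C_\rho$.

*Proof of Claim 1.* Clearly $x\cdot\mathbf 1=\nu(\mathbf 1)$. Fix a coalition $z\le\rho\mathbf 1$, and put
$$g=x^\circ\cdot z-\nu(z),\qquad\Delta=\sum_{k\in H_1}z_k-\sum_{k\in H_2}z_k.$$
Since $x\cdot z-\nu(z)=g+\varepsilon\eta\Delta$, it suffices to show that $g\ge\varepsilon\eta|\Delta|$.

Let $\xi_j$ be the excess supply of good $j$ in $z$ when the vertex sellers offer everything, the copies of $k_0$ offer nothing, and each buyer asks for his version of $y^\circ$. Let $E=\sum_{j\ne j_0}|\xi_j|$. If no price in $p$ differs from $p^\circ$ by more than $\varepsilon$, (L1.1) gives
$$\nu(z)\le x(p)\cdot z=x^\circ\cdot z+(p-p^\circ)\cdot\xi+z_{k_0}\max\{0,p_{j_0}-p^\circ_{j_0}\}.$$
Take $p_j=p^\circ_j-\varepsilon\operatorname{sign}(\xi_j)$, first for the private goods only and then for all goods. We obtain
$$g\ge\varepsilon E\qquad\text{and}\qquad g\ge\varepsilon\,(E+|\xi_{j_0}|-\rho).\tag{5}$$

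*Case 1: $|\Delta|\le\mu/2$.* The goods of the buyer $i$ of an edge $kk'$ contribute at least $|z_k-z_i|+|z_{k'}-z_i|\ge|z_k-z_{k'}|$ to $E$. By Lemma 4 in Appendix 2, applied to $H_1$ and $H_2$, there are integers $\alpha_1,\alpha_2$ with
$$|\Delta-\mu(\alpha_1-\alpha_2)|\le E/\eta.$$
No multiple of $\mu$ is closer to $\Delta$ than zero is. Hence $|\Delta|\le E/\eta$, and the first inequality in (5) gives $g\ge\varepsilon\eta|\Delta|$.

*Case 2: $|\Delta|>\mu/2$.* Let $i(k)$ be the buyer of vertex $k\in H_2$. His private goods contribute at least $|z_k-z_{i(k)}|$ to $E$. Moreover,
$$\xi_{j_0}=a\Big(\sum_{k\in H_1}z_k-\sum_{k\in H_2}z_{i(k)}\Big).$$
Hence $|\Delta|\le|\xi_{j_0}|+E$. Since $\rho\le\mu/4<|\Delta|/2$, the second inequality in (5) gives $g\ge\varepsilon|\Delta|/2\ge\varepsilon\eta|\Delta|$. ◊

**Claim 2** *For every $x'\in U$, $\sum_\ell|x_\ell-x'_\ell|\ge2\varepsilon\eta\mu$.*

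*Proof of Claim 2.* Write $x'=x(p)$ with $p\in P^*$. By (L1.1), $p$ is compatible with $A$. Since $k_0$ does not sell, $p_{j_0}\le p^\circ_{j_0}$.

Let $N_1$ consist of the vertex sellers and edge buyers of $H_1$. Payments for private goods cancel within $N_1$, so its total utility at $x'$ is
$$\tfrac32\mu f(y^\circ)+a\mu p_{j_0}.$$
This is at most its total at $x^\circ$. So $N_1$ receives at least $\varepsilon\eta\mu$ more at $x$ than at $x'$. The two vectors have the same sum, so the other agents receive at least $\varepsilon\eta\mu$ less. ◊

Since $|N|\le8\mu$, the theorem follows from Claims 1 and 2. ■

## Appendix 2: Expander Graphs

**Theorem** (see Bollobás, 1988) *There is $\eta\in(0,\frac12]$ for which there exist 3-regular graphs with arbitrarily many vertices and the following property: every set $X$ containing at most half of the vertices is joined to its complement by at least $\eta|X|$ edges.*

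We use a standard consequence.

**Lemma 4** *Let $z$ be an integer-valued function on the vertices of such a graph. There is an integer $\alpha$ such that*
$$\eta\sum_k|z_k-\alpha|\le\sum_{\text{edges }kk'}|z_k-z_{k'}|.$$

**Proof** Let $\alpha$ be a median among the values of $z$. Each of the sets $\{k:z_k\ge\alpha+c\}$ and $\{k:z_k\le\alpha-c\}$, for $c=1,2,\dots$, contains at most half of the vertices. Vertex $k$ lies in $|z_k-\alpha|$ of these sets, and edge $kk'$ has exactly one endpoint in $|z_k-z_{k'}|$ of them. Adding the expansion inequalities of all these sets proves the lemma. ■
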